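# The Price of a Short Warm-Up in Quantum Non-Linear Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum bandit optimization of a two-layer sigmoid network on $[0,1]^d$. Siam, Guan and Liu give a regret bound polynomial in the number of parameters and in $\log T$, after a regression warm-up of about $\sqrt T$ queries that is left out of the regret. We determine how far this warm-up can be shortened. With $T^\alpha$ free queries, where $1/(k+1)<\alpha<1/k$, the optimal expected regret is $d^{k+O(1)}\log T$ as $T\to\infty$. With $T^{1/d}$ free queries it is at least $2^{\Omega(d)}\log T$. With no free queries it is
$$\exp\Big((1+o(1))\sqrt{\log d\,\log T}\Big)$$
whenever $\log d\ll\log T\le d^{o(1)}$, so no algorithm has regret polynomial in $d$ and $\log T$. The hard networks satisfy all assumptions of that work with polynomial constants, and their loss is strongly convex. They are built around $k+1$ sigmoid units that cancel exactly on all but one of $\binom{\lfloor d/4\rfloor}{k}$ nearly optimal actions.

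## 1 Introduction

In non-linear bandit optimization, a learner searches for the maximizer of an unknown function and pays for every suboptimal trial. With classical noisy feedback, the regret after $T$ trials is typically at least of order $\sqrt T$. Quantum reward oracles reduce it to a power of $\log T$ for multi-armed and linear bandits (Wan et al. 2023). Kernel methods extend this to non-linear objectives, but their guarantees deteriorate quickly with the input dimension (Dai et al. 2023; Hikima et al. 2024).

Siam, Guan and Liu (2025) proposed to avoid this deterioration with a parametric model, which in their experiments is a two-layer sigmoid network. Their algorithm Q-NLB-UCB first estimates the $d_w$ parameters by regression and then runs an optimistic method linearized at the estimate. The stated regret is
$$O\big(d_w^2\log^{3/2}T\,\log(d_w\log T)\big).$$
The regression takes $\tilde O(\sqrt T)$ queries, and the regret analysis sums only over the later stages. We therefore read the bound as one in which the warm-up is free.

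If it were charged, this warm-up could cost as much as the entire classical regret. Can it be shortened, or removed, while the regret stays polynomial in the size of the network?

In this paper we show that it can be shortened to any fixed power of $T$, and no further. Each time the warm-up exponent falls below the reciprocal of an integer, the regret gains about one more power of the input dimension.

**Contributions.** Our results concern well-conditioned networks with $d$ inputs and at most $d$ hidden units, so $d_w=O(d^2)$.

(1) With $T^\alpha$ free queries and $\alpha<1/k$, every learner has expected regret at least $(1-\alpha k-o(1))(d/Ck)^k\log T$. This holds for all $k\le d/C$, so the curse of dimensionality returns when the warm-up is short.

(2) After $\mathrm{poly}(d)\,T^{1/(k+1)}\log^2T$ warm-up queries, our algorithm Q-Taylor has expected regret $O_k(d^{k+3}\log^4d\cdot\log T)$. It matches the lower bound in the warm-up exponent and in the power of $\log T$. It matches the exponent of $d$ up to an additive constant.

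(3) When every query is charged, we determine the logarithm of the minimax regret up to a factor $1+o(1)$ in the range $\log d\ll\log T\le d^{o(1)}$. The regret is superpolynomial in $(d_w,\log T)$ and subpolynomial in $T$.

**Technical Novelties.**

(1) Hiding a good action requires units that cancel one another, whereas a strongly convex loss forbids cancellation. We obtain both by giving each unit a private input. The units are then independent under the uniform distribution, yet they can cancel on the face of the cube where the good actions lie.

(2) A sigmoid has no flat region in which to hide an action. We use instead a partial-fraction identity that makes the cancellation exact on a discrete set. Chebyshev nodes keep all output weights within a constant factor of one another, so the conditioning stays polynomial even when $k$ is proportional to $d$.

## 2 Related Work

**Classical Optimization.** The assumptions and the two-phase design come from GO-UCB (Liu and Wang 2023). Its regret is $\tilde O(\mathrm{poly}(d)\sqrt T)$ on the classes we consider, so our obstruction is invisible at the classical scale. Dong, Yang and Ma (2021) prove an exponential lower bound for ReLU rewards, using the flat region of the activation. Huang et al. (2021) study polynomial rewards, where the power of the dimension grows with the degree.

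Combining units to cancel low-order terms is familiar from approximation theory (Mhaskar 1996) and from statistical-query lower bounds for networks (Diakonikolas et al. 2020; Goel et al. 2020). Actions that are informative but costly appear in the lower bound of Hao, Lattimore and Wang (2020).

**Quantum Optimization.** The closest lower bounds are $\Omega(K\log(1+T/K))$ for $K$ arms (Liu, Li and Lui 2026a; Hu et al. 2026) and $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ for linear bandits (Liu, Li and Lui 2026b). They are polynomial in the number of parameters and allow no free queries.

From the multi-armed bounds we borrow the idea of testing one instance against an interval of alternatives, which builds on Mande and de Wolf (2023). There a single oracle varies, and probabilities are trigonometric polynomials. In a network almost all oracles vary together, so we replace the polynomial degree by a weighted query count.

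Our algorithm uses barycentric spanners (Awerbuch and Kleinberg 2004), reweighted by estimated gaps as in Zhu et al. (2022). It also uses Levin's multiscale sampling (see Goldreich 2017) and the backtracking of Feige et al. (1994). It does not use the regression oracle of Siam, Guan and Liu.

## 3 Preliminaries

### 3.1 Problem Statement

The action set is $\mathcal X=[0,1]^d$, and $d,T\ge2$. With $\sigma(t)=1/(1+e^{-t})$, the model is
$$f_w(x)=\frac12+\frac1{8m}\sum_{j=1}^m a_j\,\sigma(u_j^\top x+b_j),\qquad w=(a_j,u_j,b_j)_{j\le m}.$$
Thus $d_w=m(d+2)$. The objective is $f_{w^*}$, where $w^*$ is an unknown point of a known set $\mathcal W$. We write
$$\Delta_w(x)=\max_{x'} f_w(x')-f_w(x),\qquad R_T=\sum_{t=1}^T\Delta_{w^*}(x_t).$$
Unmarked vector norms are Euclidean. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.2 Quantum Computation

**Quantum Noisy Function Oracle.** Action $x$ has a reward $Y_x\in[0,1]$ with mean $f_{w^*}(x)$. It is accessed through a unitary
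$$\mathcal O_x:|0\rangle\mapsto\sum_y\sqrt{\Pr[Y_x=y]}\,|y\rangle|\psi_y\rangle .$$
Our lower bounds use Bernoulli rewards, with $\mathcal O_x$ the rotation of one qubit by the angle $\arcsin\sqrt{f_{w^*}(x)}$.

**Learners.** A learner is a finite adaptive quantum circuit that may depend on a classical random seed. It first makes $T_0$ *free* queries, which may address actions in superposition. Then, in each of $T$ rounds, it selects an action $x_t$ classically and may apply $\mathcal O_{x_t}$ once. Inverse and controlled queries are allowed, and so is quantum memory throughout. Our algorithm needs only the following subroutine.

**Lemma 1** (Quantum mean estimation; Montanaro 2015). *For $\epsilon,\delta\in(0,1/2]$, the mean of $Y_x$ can be estimated within $\epsilon$, with probability at least $1-\delta$, using at most $C\epsilon^{-1}\log(1/\delta)$ queries to $\mathcal O_x$ and its inverse.*

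### 3.3 Assumptions

Let $L(w)=\mathbb E_{x\sim\mathcal U}(f_w(x)-f_{w^*}(x))^2$, where $\mathcal U$ is uniform on $\mathcal X$.

**Definition 2** (Regular class). A network class is *regular* if $m\le d$, the set $\mathcal W$ is a closed ball of radius at most $1/2$ on which all $|a_j|\le2$, and for all $w,w^*\in\mathcal W$,
$$L(w)\ge d^{-5}\|w-w^*\|^2,\qquad \tfrac12\nabla^2L(w^*)\preceq\nabla^2L(w)\preceq2\nabla^2L(w^*).$$

Regular classes satisfy the three assumptions of Siam, Guan and Liu:

- The objective is realizable, and a translate of $\mathcal W$ lies in $[0,1]^{d_w}$.
- We have $f_w\in[1/4,3/4]$, $\|\nabla_wf\|\le\sqrt{d/m}$ and $\|\nabla_w^2f\|_{\rm op}\le Cd/m$. The last bound holds because the Hessian has one diagonal block per unit.
- The loss condition holds with strong convexity parameter $\mu=2d^{-5}$ and self-concordance parameter $1/2$, as defined by Liu and Wang (2023).

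Let $\mathcal R(d,T,T_0)$ be the supremum, over regular classes with $d$ inputs, of the minimax expected regret with $T_0$ free queries.

## 4 Hard Networks and the Q-Taylor Algorithm

### 4.1 Hard Networks

Let $d$ exceed a large universal constant, and let $1\le k\le d/8$. Put $n=\lfloor d/4\rfloor$ and $m=2n+k+3$, so that $m\ge d/2$ and $n+m\le d$. Call the first $n$ inputs $y$ and the next $m$ inputs $z$.

In the *base network* $w^\circ$, unit $j$ contributes
$$a_j\,\sigma\big(\ell_j(y)-\mathrm{sgn}(a_j)z_j\big).$$
Only unit $j$ reads $z_j$, and its contribution is largest at $z_j=0$. There are three groups of units.

- **Corner units.** For each $i\le n$, two units have output weight $1$, with $\ell=-2y_i$ and $\ell=2y_i-2$. They favor $y_i\in\{0,1\}$.
- **Counting units.** Two units have output weight $1$ and $\ell=1\pm\xi(y)$, where $\xi(y)=(\sum_iy_i-k)/n$. They favor $\sum_iy_i=k$.
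- **Spike units.** These are indexed by $j=0,\dots,k$. With $\kappa_0=\kappa_k=1/2$ and $\kappa_j=1$ otherwise, set
$$p_j=\frac12+\frac14\cos\frac{j\pi}k,\qquad \ell_j=b_j=\log\frac{1-p_j}{p_j},\qquad a_j=\frac{(-1)^{k+j}\kappa_j}{4(1-p_j)}.$$

Every unit has $|\ell_j|\le2$ and $1/6\le|a_j|\le1$. The class $\mathcal F_{d,k}$ takes $\mathcal W$ to be the ball of radius $d^{-5}$ about $w^\circ$, with all $d_w$ parameters free. It does not depend on $T$ or $T_0$.

For a $k$-element set $S\subseteq[n]$, the *candidate* $S$ is the action with $y=\mathbf 1_S$ and all other inputs zero. All candidates are optimal in the base network.

Given $T_0$ and a target regret $R\ge1$, set
$$\rho=\frac{d^{-9}}{T_0+R},\qquad H=\frac{k\cdot k!}{16m\,8^k}\,\rho^k .$$
For large $d$,
$$\big(d^{11}(T_0+R)\big)^{-k}\le H\le\frac{\rho}{16m}.\tag{1}$$

The *null instance* $\bar w$ is obtained from $w^\circ$ by raising the output weight of the unit with $\ell=2y_1-2$ by $2mH/(\sigma(0)-\sigma(-2))$. This puts the candidates containing $1$ exactly $H/4$ above the others.

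For a candidate $S$ with $1\notin S$ and a scalar $\zeta$, the *alternative* $w^{S,\zeta}$ differs from $\bar w$ only in the spike units. These now have $\ell_j(y)=b_j-\zeta\rho\sum_{i\in S}y_i$ and output weights $a_j(\zeta\rho)$, where
$$a_j(\theta)=a_j\prod_{l=0}^{k-1}\big(1+p_j(e^{l\theta}-1)\big).$$
Note that $w^{S,0}=\bar w$. The analysis also uses complex $\zeta$.

### 4.2 The Q-Taylor Algorithm

The algorithm works for any regular class and any integer $k\ge1$. It first finds $\hat w_0=(\hat a_j,\hat u_j,\hat b_j)_j\in\mathcal W$ within distance
$$r=T^{-1/(k+1)}/\sqrt{d+1}$$
of $w^*$. Let $V=\{v\in\mathcal W:\|v-\hat w_0\|\le r\}$. For $v=(a_j,u_j,b_j)_j\in V$, define the surrogate
$$q_v(x)=\frac12+\frac1{8m}\sum_ja_j\sum_{l=0}^k\frac{\sigma^{(l)}(\hat u_j^\top x+\hat b_j)}{l!}\big((u_j-\hat u_j)^\top x+b_j-\hat b_j\big)^l .$$
For a positive function $\omega$, let $\|g\|_\omega=\sup_x|g(x)|/\omega(x)$. The algorithm keeps a stack of *nodes* $(w,\epsilon)$, each consisting of an estimate and an accuracy.

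> **Algorithm 1: Q-Taylor**
>
> 1. Compute $\hat w_0$ by Lemma 9. Start the stack with the root $(\hat w_0,8)$.
> 2. For stages $s=1,2,\dots$, until $T$ rounds have been played:
>    1. Read the top node $(w,\epsilon)$ and put $\omega(x)=\max q_w-q_w(x)+\epsilon$.
>    2. Play a maximizer of $q_w$ for $\lceil1/\epsilon\rceil$ rounds.
>    3. Compute $v=\mathsf{Fit}(\omega)$ by Lemma 10.
>    4. If $\|q_v-q_w\|_\omega\le1/4$, push $(v,\epsilon/2)$. Otherwise pop the top node, unless it is the root.

Each stage needs only constant confidence, because later stages undo its mistakes. This is why the regret has a single factor of $\log T$.

## 5 Theoretical Analysis

We state the lower bound, the upper bound and the resulting rates. Full proofs are in Appendix B.

### 5.1 Lower Bound

**Theorem 3** (Regret lower bound). *There is a universal constant $C_0$ such that, for $1\le k\le d/C_0$, the class $\mathcal F_{d,k}$ is regular and has the following property. Consider any learner with $T_0$ free queries. Let $R\ge1$ and*
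$$\Lambda=\frac{T}{R\,\big(d^{12}(T_0+R)\big)^k}.$$

*(a) If $\mathbb ER_T\le R$ for all $w^*\in\mathcal W$, then $R\ge\big(\frac d{C_0k}\big)^k\log\Lambda$.*

*(b) If $\Lambda\ge1$, $\delta\le1/C_0$, and $\Pr[R_T>R]\le\delta$ for all $w^*\in\mathcal W$, then $R\ge\big(\frac d{C_0k}\big)^k\log\frac1\delta$.*

**Proof Sketch.** An alternative raises one candidate by about $H$ and leaves all other candidates unchanged. The learner can look for it away from the candidates, where the signal is of order $\rho$. That takes about $1/\rho$ free queries or units of regret, which is more than it has. It must therefore test the candidates one at a time, and each test costs regret. Four lemmas make this precise.

**Lemma 4** (Conditioning). *The class $\mathcal F_{d,k}$ is regular. Moreover, $\nabla^2L\succeq cd^{-4}I$ throughout $\mathcal W$.*

**Lemma 5** (Exact cancellation). *For complex $\theta$ with $|\theta|\le c/k^2$, let $G_\theta(i)=\sum_{j=0}^ka_j(\theta)\sigma(b_j-\theta i)$. Then*
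$$G_\theta(0)=\dots=G_\theta(k-1)=0,\qquad G_\theta(k)=\frac{k\cdot k!}{2\cdot8^k}\,\theta^k\big(1+O(k^2|\theta|)\big).$$

For an action $x$, let $S(x)$ be a $k$-element set minimizing $\|y-\mathbf 1_S\|_1$, with a fixed rule for ties.

**Lemma 6** (Gaps and information). *The null instance and the alternatives with $\zeta\in[1,2]$ lie in $\mathcal W$. For every $x$:*

*(i) $\Delta_{\bar w}(x)\ge\frac H4\mathbf 1[1\notin S(x)]$.*

*(ii) $\Delta_{w^{S,\zeta}}(x)\ge\frac H4\mathbf 1[S(x)\ne S]$ for $\zeta\in[1,2]$.*

*(iii) For complex $|\zeta|\le3$,*
$$|f_{w^{S,\zeta}}(x)-f_{\bar w}(x)|\le\min\Big\{Cd^2\rho,\ \ 2\cdot3^kH\,\mathbf 1[S(x)=S]+Cd^5\rho\,\Delta_{\bar w}(x)\Big\}.$$

**Lemma 7** (Change of measure). *Let $\bar f:\mathcal X\to[1/4,3/4]$. Let $g_\zeta(x)$ be holomorphic in $|\zeta|<3$ and real for real $\zeta$, with $g_0=0$ and $|g_\zeta(x)|\le\beta(x)\le1/8$. Write $\Pr_\zeta$ for probabilities under the rotation oracles with means $\bar f+g_\zeta$. Suppose that $E$ is a set of action sequences on which*
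$$T_0\sup_x\beta(x)+\sum_{t=1}^T\beta(x_t)\le B,$$
*and that $\Pr_0[E]\ge1/2$. Then $\Pr_\zeta[E]\ge e^{-C(1+B)}$ for some $\zeta\in[1,2]$.*

### 5.2 Regret Analysis

**Theorem 8** (Regret of Q-Taylor). *On every regular class, Algorithm 1 makes at most $Cd^{11}T^{1/(k+1)}\log^2(dT)$ warm-up queries, after which*
$$\mathbb ER_T\le C\,d_w\,m\binom{d+k+1}k(k\log d)^4\log T .$$

For $k=1$ the bound is $O(d_w^2\log^4d\cdot\log T)$. The proof rests on two estimation procedures.

**Lemma 9** (Warm-up). *With the number of queries in Theorem 8, one can find $\hat w_0\in\mathcal W$ such that $\|\hat w_0-w^*\|\le r$ with probability at least $1-1/T$.*

**Lemma 10** (Weighted fitting). *Suppose that $w^*\in V$ and that $q_{w^*}(x)$ can be estimated at the cost in Lemma 1. Let $\omega:\mathcal X\to(0,9]$ be continuous. There is a procedure $\mathsf{Fit}(\omega)$ that returns $v\in V$ satisfying $\|q_v-q_{w^*}\|_\omega\le1/32$ with probability at least $1-2^{-16}$. Its queries always satisfy*
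$$\sum_t\omega(x_t)\le M:=C\,d_w\,m\binom{d+k+1}k(k\log d)^4.$$

The cost $M$ is nearly linear in the dimension of the span of the surrogates. A higher power of that dimension would lose the sharp constant in part (c) below.

### 5.3 Optimal Rates

**Corollary 11.**

*(a) Fix $d$, $1\le k\le d/C_0$ and $\alpha\in(\frac1{k+1},\frac1k)$. As $T\to\infty$,*
$$(1-\alpha k-o(1))\Big(\frac d{C_0k}\Big)^k\ \le\ \frac{\mathcal R(d,T,T^\alpha)}{\log T}\ \le\ \Big(\frac{Cd}k\Big)^kd^3\log^4d .$$

*(b) For every large $d$, $\ \liminf_{T\to\infty}\mathcal R(d,T,T^{1/d})/\log T\ge2^{cd}$.*

*(c) If $\log T/\log d\to\infty$ and $\log\log T/\log d\to0$, then*
$$\mathcal R(d,T,0)=\exp\Big((1+o(1))\sqrt{\log d\,\log T}\Big).$$

**Remark 12.** At $T=\exp(\log^3d)$, part (c) gives regret $d^{(1+o(1))\log d}$. Hence, once all queries are charged, no algorithm attains the bound stated for Q-NLB-UCB. This remains true if that bound is multiplied by any polynomial in $d_w$, $1/\mu$ and $\log T$. Applying Theorem 3(b) in place of 3(a) gives the same conclusion at a small fixed failure probability.

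**Remark 13** (Other analytic models). Consider any continuous model with values in $[1/4,3/4]$ on a ball $\mathcal W$ of radius at most $1/2$. Suppose that, for a constant $A$, we have $L(w)\ge d_w^{-A}\|w-w^*\|^2$, and each $w\mapsto f_w(x)$ extends holomorphically, with modulus at most $1$, to the complex $d_w^{-A}$-neighborhood of $\mathcal W$.

Cauchy's estimates bound the Lipschitz constant by $d_w^A$. They bound the degree-$k$ Taylor error at radius $r\le d_w^{-A}/2$ by $2(d_w^Ar)^{k+1}$. The Taylor polynomials span at most $\binom{d_w+k}k$ dimensions. These facts and the growth of $L$ are all that Appendix B.2 uses. The regret is therefore $\mathrm{poly}(d_w,k)\binom{d_w+k}k\log T$ after $\mathrm{poly}(d_w)T^{1/(k+1)}\log^2T$ warm-up queries.

Conversely, our hard instances move only $O(kd)$ parameters. Freezing the others turns the factor in Theorem 3 into $(d_w/Ck^2)^k$. So the optimal exponent of $d_w$ for such models is also $k+O(1)$.

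## 6 Conclusion

For sigmoid networks, the guarantee of Q-NLB-UCB can be improved in two ways. Its dependence on the horizon can be reduced to $\log T$, and its warm-up can be reduced to $T^\alpha$ for any fixed $\alpha\in(0,1)$. The price is a factor $d^{1/\alpha+O(1)}$ in the regret, which no algorithm avoids. Our two bounds differ by a factor $C^k\tilde O(d^3)$, and we make no claim that Q-Taylor is computationally efficient.

## A Auxiliary Lemmas

**Lemma 14** (Chebyshev weights; Trefethen 2013, Chapter 5). *For $t_j=\cos(j\pi/k)$, $0\le j\le k$,*
$$\prod_{l\ne j}(t_j-t_l)^{-1}=(-1)^j\kappa_j2^{k-1}/k.$$

**Lemma 15** (Two-constants theorem; Ransford 1995, Section 4.3). *There is a universal $\vartheta\in(0,1)$ such that every holomorphic $F$ on $|\zeta|<3$ with $|F|\le A$ satisfies*
$$|F(0)|\le A^{1-\vartheta}\max_{\zeta\in[1,2]}|F(\zeta)|^\vartheta.$$
Here $\vartheta$ is the harmonic measure at $0$ of the slit $[1,2]$ in this disc.

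**Lemma 16** (Sign patterns; Warren 1968; Goldberg and Jerrum 1995). *Any $D$ real polynomials of degree at most $h\ge1$ in $p$ variables realize at most $(22hD)^p$ sign vectors in $\{-,0,+\}^D$.*

## B Full Proofs

### B.1 Lower Bound

Throughout this subsection, $d$ exceeds a sufficiently large universal constant.

**Proof of Lemma 4.** Let $\Gamma=\mathbb E_{\mathcal U}[\nabla_wf\,\nabla_wf^\top]$ at $w^\circ$. The $j$th block $v_j$ of a direction $v$ consists of a number $\dot a_j$ and the coefficients of an affine function $\lambda_j(x)$. With $t_j=\ell_j(y)-\mathrm{sgn}(a_j)z_j$,
$$8m\,v^\top\nabla_wf=\sum_j\big[\dot a_j\sigma(t_j)+a_j\sigma'(t_j)\lambda_j(x)\big].$$

Fix $j$ and all inputs except $z_j$. The terms of the other units are affine in $z_j$. The sum is therefore a combination of
$$\sigma(t_j),\quad\sigma'(t_j),\quad z_j\sigma'(t_j),\quad1,\quad z_j,$$
whose first three coefficients are $\dot a_j$, $a_j\lambda_j|_{z_j=0}$ and $a_j\partial_{z_j}\lambda_j$.

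These five functions of $z_j$ are linearly independent on $[0,1]$. Indeed, a linear relation extends to the real line by analyticity. Letting $t_j\to-\infty$ shows that its affine part vanishes. Letting $t_j\to+\infty$ then removes the first term, and $\sigma'>0$ removes the other two.

By compactness of the range $|\ell_j|\le2$, their Gram matrix has least eigenvalue at least $c$. Averaging over the other inputs and using $|a_j|\ge1/6$ gives
$$64m^2\,v^\top\Gamma v\ge c\,(\dot a_j^2+\mathbb E\lambda_j^2).$$
For an affine function on the cube,
$$\mathbb E(b+u^\top x)^2=\Big(b+\tfrac12\sum_iu_i\Big)^2+\frac{\|u\|^2}{12}\ge\frac cd\,(b^2+\|u\|^2).$$
Choosing $j$ with $\|v_j\|^2\ge\|v\|^2/m$ yields $\Gamma\succeq cd^{-4}I$.

Since $m\ge d/2$, the gradient and Hessian of $f$ in $w$ have norm $O(1)$. For $w,w^*\in\mathcal W$ it follows that, in operator norm,
$$\nabla^2L(w)=2\mathbb E[\nabla f_w\nabla f_w^\top]+2\mathbb E[(f_w-f_{w^*})\nabla^2f_w]=2\Gamma+O(d^{-5}).$$
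Hence $\frac32\Gamma\preceq\nabla^2L(w)\preceq\frac52\Gamma$. Both conditions of Definition 2 follow, since $L(w^*)=0$ and $\nabla L(w^*)=0$. ∎

**Proof of Lemma 5.** Put $\nu_i=e^{\theta i}-1$ for integers $0\le i\le k$. The choice of $b_j$ gives
$$\sigma(b_j-\theta i)=\frac{1-p_j}{1+p_j\nu_i}.$$
Partial fractions in a variable $\nu$ give
$$\frac{\prod_{l=0}^{k-1}(\nu-\nu_l)}{\prod_{j=0}^k(1+p_j\nu)}=\sum_{j=0}^k\frac{\gamma_j}{1+p_j\nu},\qquad\gamma_j=\frac{(-1)^k\prod_{l=0}^{k-1}(1+p_j\nu_l)}{\prod_{l\ne j}(p_j-p_l)}.$$
By Lemma 14, $\prod_{l\ne j}(p_j-p_l)^{-1}=(-1)^j\kappa_j8^k/(2k)$. Thus $a_j(\theta)(1-p_j)=\frac k{2\cdot8^k}\gamma_j$, and
$$G_\theta(i)=\frac k{2\cdot8^k}\cdot\frac{\prod_{l=0}^{k-1}(\nu_i-\nu_l)}{\prod_{j=0}^k(1+p_j\nu_i)}.$$
This vanishes for $i<k$. For $i=k$, substitute $\nu_k-\nu_l=(k-l)\theta\,(1+O(k|\theta|))$ and $1+p_j\nu_k=1+O(k|\theta|)$ in the $2k+1$ factors. ∎

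**Proof of Lemma 6.** All networks in this proof depend on $x$ only through $(y,z)$. Let $\pi(x)$ be the candidate $S(x)$, and put
$$\mathrm{dist}(x)=\|y-\mathbf 1_{S(x)}\|_1+\|z\|_1.$$

*Step 1: the base network.* We claim that
$$f_{w^\circ}(\pi(x))-f_{w^\circ}(x)\ge cd^{-3}\,\mathrm{dist}(x).\tag{2}$$
Work with $8mf_{w^\circ}$. Replacing $z$ by $0$ gains at least $c\|z\|_1$, because $|a_j|\ge1/6$ and all preactivations lie in $[-3,3]$. At $z=0$ the spike units contribute a constant.

The function $\sigma(-2t)+\sigma(2t-2)$ is strictly convex on $[0,1]$ and symmetric about $1/2$. It therefore lies at least $c\min(t,1-t)$ below its endpoint value. The function $\sigma(1+\xi)+\sigma(1-\xi)$ is even and has second derivative at most $-c$ on $[-1,1]$. It therefore lies at least $c\xi^2$ below its value at $0$.

Let $y'\in\{0,1\}^n$ be nearest to $y$, and put $e_1=\|y-y'\|_1$ and $e_2=\big|\|y'\|_1-k\big|$. Replacing $y$ by $\mathbf 1_{S(x)}$ gains at least $c(e_1+\xi(y)^2)$. Also,
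$$\|y-\mathbf 1_{S(x)}\|_1\le e_1+e_2,\qquad n|\xi(y)|\ge e_2-e_1.$$
If $e_2\le2e_1$, then $e_1\ge(e_1+e_2)/3$. Otherwise $e_2$ is a positive integer, and
$$\xi(y)^2\ge\frac{e_2}{4n^2}\ge\frac{e_1+e_2}{6n^2}.$$
Dividing by $8m$ proves (2).

*Step 2: the perturbations.* For complex $|\zeta|\le3$, each spike unit changes its output weight by $O(k^2\rho)$ and $k$ of its input weights by at most $3\rho$. By (1), $\|\bar w-w^\circ\|\le\rho$. All real instances are thus within $Cd^3\rho\le d^{-5}$ of $w^\circ$.

The functions $\sigma,\sigma',\sigma''$ are holomorphic and bounded on $|\mathrm{Im}\,t|\le1$. Hence $g_\zeta=f_{w^{S,\zeta}}-f_{\bar w}$ is holomorphic in $\zeta$. Both $|g_\zeta|$ and its Lipschitz constant in $x$, for the $\ell_1$ norm, are at most $Cd^2\rho$. The same bounds hold for $f_{\bar w}-f_{w^\circ}$. Since $d^2\rho\le d^{-7}$, inequality (2) also holds for $\bar w$ and for the real alternatives, with a smaller $c$.

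*Step 3: the candidates.* Under $\bar w$, the candidates containing $1$ lie $H/4$ above the rest. With (2), this gives
$$\Delta_{\bar w}(x)\ge cd^{-3}\mathrm{dist}(x)+\tfrac H4\mathbf 1[1\notin S(x)],\tag{3}$$
which proves (i).

At a candidate $S'$ we have $g_\zeta=G_{\zeta\rho}(|S\cap S'|)/(8m)$, because $G_0=0$. By Lemma 5, this is zero for $S'\ne S$, and it is $H\zeta^k(1+O(d^{-7}))$ for $S'=S$. For $\zeta\in[1,2]$, candidate $S$ therefore rises by at least $H/2$ and leads every other candidate by at least $H/4$. With (2), this proves (ii).

Finally,
$$|g_\zeta(x)|\le|g_\zeta(\pi(x))|+Cd^2\rho\,\mathrm{dist}(x)\le2\cdot3^kH\,\mathbf 1[S(x)=S]+Cd^2\rho\,\mathrm{dist}(x).$$
Bounding $\mathrm{dist}(x)$ by (3) proves (iii). ∎

**Proof of Lemma 7.** The function $\arcsin\sqrt p$ is holomorphic on $0<\mathrm{Re}\,p<1$. Within distance $1/8$ of $[1/4,3/4]$, its derivative has modulus at most $2$. The rotation angle $\phi_x(\zeta)$ is thus holomorphic in $\zeta$, with $|\mathrm{Im}\,\phi_x(\zeta)|\le2\beta(x)$.

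Rotation by a complex angle $\pm\phi$ has operator norm $e^{|\mathrm{Im}\,\phi|}$. Every forward, inverse or controlled query to $x$ therefore extends holomorphically, with norm at most $e^{2\beta(x)}$. A superposed free query is a direct sum of such operators, so its norm is at most $e^{2\sup\beta}$.

Fix the seed. Purify the initial state, and refine the learner's operations so that each outcome has one Kraus operator. Each complete history $h$ then determines an action sequence and an unnormalized final vector $\psi_h(\zeta)$. This vector is holomorphic in $\zeta$. For real $\zeta$, its squared norm is the probability of $h$.

Divide each query by its norm bound. All queries become contractions, so the squared norms of the resulting final vectors sum to at most $1$. Along any history in $E$, the product of the divisors is at most $e^{2B}$. Therefore
$$\sum_{h\in E}\|\psi_h(\zeta)\|^2\le e^{4B}.$$

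Define
$$F(\zeta)=\mathbb E_{\rm seed}\sum_{h\in E}\langle\psi_h(0)|\psi_h(\zeta)\rangle.$$
This function is holomorphic, and $F(0)=\Pr_0[E]\ge1/2$. By Cauchy–Schwarz, $|F|\le e^{2B}$ on the disc, and $|F(\zeta)|^2\le\Pr_\zeta[E]$ for real $\zeta$. Lemma 15 gives a $\zeta\in[1,2]$ with $\frac12\le e^{2B}\Pr_\zeta[E]^{\vartheta/2}$. ∎

**Proof of Theorem 3.** Regularity is Lemma 4. The number of candidates not containing $1$ is
$$K=\binom{n-1}k\ge\Big(\frac d{5k}\Big)^k.$$

*Claim.* If $\Pr[R_T\le R]\ge3/4$ for every $w^*\in\mathcal W$, then some $w^*\in\mathcal W$ satisfies
$$\Pr\big[R_T\ge HT/4-4R\big]\ge\exp\big(-C_1-C_13^kR/K\big),\tag{4}$$
where $C_1$ is universal.

To prove the claim, let $T_S$ count the rounds with $S(x_t)=S$. Let $A$ be the event $\sum_t\Delta_{\bar w}(x_t)\le R$. On $A$, Lemma 6(i) gives $\sum_{S\not\ni1}T_S\le4R/H$. Some $S$ not containing $1$ thus has $\mathbb E_{\bar w}[T_S\mathbf 1_A]\le4R/(HK)$. By Markov's inequality, the event
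$$E=A\cap\{T_S\le16R/(HK)\}$$
has probability at least $1/2$ under $\bar w$.

Let $\beta$ be the right side of Lemma 6(iii) for this $S$. On $E$,
$$T_0\sup\beta+\sum_t\beta(x_t)\le Cd^5\rho\,(T_0+R)+32\cdot3^kR/K\le1+32\cdot3^kR/K.$$
Lemma 7 provides $\zeta\in[1,2]$ such that, under $w^{S,\zeta}$, the event $E$ has at least the probability in (4). By Lemma 6(ii), the regret of that instance on $E$ is at least $\frac H4(T-T_S)\ge HT/4-4R$. This proves the claim.

*Part (a).* We may assume $\Lambda\ge1$. By Markov's inequality, the claim applies with $4R$ in place of $R$. By (1), the corresponding $H$ satisfies $HT\ge d\Lambda R/4$. Hence $HT/4-16R\ge d\Lambda R/32$. The bound on expected regret now gives
$$R\ge\frac{d\Lambda R}{32}\exp\big(-C_1-4C_13^kR/K\big).$$
For $d\ge32e^{C_1}$, this implies $R\ge K\log\Lambda/(4C_13^k)$.

*Part (b).* By (1) and $\Lambda\ge1$, we have $HT\ge dR$, so $HT/4-4R>R$. Then (4) gives $\delta\ge\exp(-C_1-C_13^kR/K)$. For $\delta\le e^{-2C_1}$, this implies $R\ge K\log(1/\delta)/(2C_13^k)$.

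Both parts follow on taking $C_0$ large enough. ∎

### B.2 Regret Analysis

We first record two properties of the surrogates.

On the strip $|\mathrm{Im}\,t|\le\pi/2$ we have $|\sigma(t)|\le1$. Cauchy's estimate therefore gives $|\sigma^{(l)}|\le l!$ on the real line. By Taylor's theorem,
$$\sup_x|q_v(x)-f_v(x)|\le\tfrac14\big(r\sqrt{d+1}\big)^{k+1}=\frac1{4T}\qquad(v\in V).\tag{5}$$
In particular, $q_v$ takes values in $[0,1]$.

Next, $q_v(x)$ is a polynomial of degree at most $k+1$ in $v$. As a function of $x$, it lies in the span of the constant $1$ and the products of $\sigma^{(l)}(\hat u_j^\top x+\hat b_j)$ with monomials of degree at most $l$, for $l\le k$. This span has dimension
$$D\le1+m\sum_{l=0}^k\binom{d+l}l=1+m\binom{d+k+1}k.\tag{6}$$
In particular, $\log D=O(k\log d)$.

**Proof of Lemma 9.** Put $\eta=d^{-5/2}r/8$. Take an $(\eta/\sqrt d)$-net $\mathcal N\subseteq\mathcal W$ with $\log|\mathcal N|=O(d^2\log(dT))$. Draw $N=\lceil2d^6\log(2T|\mathcal N|)\rceil$ uniform actions. Estimate each mean within $\eta$, with total failure probability at most $1/(2T)$. Return a net point whose predictions are within $2\eta$ of all the estimates, or any net point if there is none.

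Suppose that the estimates are accurate. The model is $\sqrt d$-Lipschitz in $w$, so the net point nearest to $w^*$ qualifies. Every qualifying $v$ has $|f_v-f_{w^*}|\le3\eta$ on the sample.

Now let $v\in\mathcal N$ satisfy $\|v-w^*\|>r$, and put $g=(f_v-f_{w^*})/\|v-w^*\|$. Then $g^2\le d$ and $\mathbb Eg^2\ge d^{-5}$. Hence $|g|>d^{-5/2}/2$ on a set of measure at least $\frac34d^{-6}$, and on this set $|f_v-f_{w^*}|>4\eta$. The sample misses the set with probability at most $1/(2T|\mathcal N|)$. A union bound proves correctness.

The number of queries is $O(N\eta^{-1}\log(NT))=O(d^{11}T^{1/(k+1)}\log^2(dT))$. ∎

**Proof of Lemma 10.** Let $\Phi:\mathcal X\to\mathbb R^D$ list a basis of the span in (6). Choose $x_1,\dots,x_D$ to maximize the absolute determinant of the vectors $\Phi(x_i)/\omega(x_i)$. By Cramer's rule, every $\Phi(x)/\omega(x)$ is a combination of these vectors with coefficients in $[-1,1]$. Thus every $g$ in the span satisfies
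$$\|g\|_\omega\le\sum_{i=1}^D\frac{|g(x_i)|}{\omega(x_i)}.\tag{7}$$

Put $J=\lfloor\log_2D\rfloor+1$. For $0\le j<J$, let $\tau_j=2^{-j}/(32J)$ and
$$I_j(v)=\{i:|q_v(x_i)-q_{w^*}(x_i)|>\tau_j\omega(x_i)\}.$$
If $|I_j(v)|<2^j$ for every $j$, then $\|q_v-q_{w^*}\|_\omega\le1/32$. To see this, sort the terms of (7) in decreasing order. Those of ranks $2^j,\dots,2^{j+1}-1$ are each at most $\tau_j$, so the sum is at most $\sum_j2^j\tau_j=1/32$.

For fixed $j$, the set $I_j(v)$ is determined by the signs of $D$ polynomials in $v$ of degree at most $2(k+1)$. By Lemma 16, it takes at most $(44(k+1)D)^{d_w}$ values. Put
$$Q=\log\Big(2^{17}J\,\big(44(k+1)D\big)^{d_w}\Big)=O(d_wk\log d).$$

The procedure is as follows. For each $j$, draw $\lceil2^{-j}DQ\rceil$ uniform indices $i$ and estimate each $q_{w^*}(x_i)$ within $\tau_j\omega(x_i)/2$. Allow total failure probability $2^{-17}$ for these estimates. Return any $v\in V$ that agrees with every estimate to its stated accuracy, or $\hat w_0$ if there is none.

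A fixed set of at least $2^j$ indices is missed by the $j$th sample with probability at most $e^{-Q}$. So, with probability at least $1-2^{-16}$, all estimates are accurate and each sample meets all the sets $I_j(v)$ of size at least $2^j$. In that case $w^*$ qualifies. For any qualifying $v$, the $j$th sample avoids $I_j(v)$, which forces $|I_j(v)|<2^j$ for every $j$. This proves correctness.

One estimate at level $j$ contributes $O(\tau_j^{-1}\log(DQ))$ to $\sum_t\omega(x_t)$. The total is $O(J^2DQ\log(DQ))$, which is at most $M$ by (6). ∎

**Proof of Theorem 8.** Failure of the warm-up adds at most $1$ to the expected regret, so assume $w^*\in V$. Write $q_*=q_{w^*}$. By (5), measuring regret with $q_*$ instead of $f_{w^*}$ changes it by at most $1/2$.

When $\mathsf{Fit}$ requests $q_*(x)$ to accuracy $a$, we apply Lemma 1 with accuracy $a/2$ and pad the call to at least $2/a$ rounds. If the call ends within the horizon, then $a/2\ge1/T$, so by (5) it meets the request with the required probability. For the analysis, let the algorithm run forever, and answer exactly all calls that end after round $T$. This does not affect the first $T$ actions.

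Call a stage *failed* if its output has $\|q_v-q_*\|_\omega>1/32$. Given the past, each stage fails with probability at most $2^{-16}$. Call a node $(w,\epsilon)$ with weight $\omega$ *good* if $\|q_w-q_*\|_\omega\le1/8$, and *bad* otherwise. The root is good.

*Step 1: a single stage.* We use three facts.

1. At a good node, $\max q_*-q_*(x)\le2\omega(x)$. Indeed, $q_*\le q_w+\omega/8\le\max q_w+\epsilon/8$ everywhere, while $q_*(x)\ge q_w(x)-\omega(x)/8$.

2. A pushed node has weight $\omega'\ge\omega/4$, where $\omega$ is the weight of its parent. Apply the acceptance test at $x$ and at a maximizer of $q_w$. This gives $\omega'(x)\ge\frac34(\max q_w-q_w(x))$. Also $\omega'\ge\epsilon/2$, so $\omega\le(\frac43+2)\omega'$.

3. A stage that does not fail can push only a good node, by fact 2. If its top node is good, it does push, since $\frac18+\frac1{32}<\frac14$.

Let $l_s$ be the number of nodes above the highest good node at the start of stage $s$. The plays of a stage have total weight at most $M+9$. By facts 1 and 2, stage $s$ incurs regret at most $2\cdot4^{l_s}(M+9)$.

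*Step 2: bad nodes are rare.* Suppose $l_s\ge1$. Consider the window of stages from the one that pushed the lowest of these $l_s$ nodes through stage $s-1$. Let $b\ge l_s$ be its length. Every stage in the window pushes or pops, and at least $b/2$ of them push.

A bad node pushed in the window was pushed by a failed stage. A good node pushed in the window was also popped in it, by a failed stage. All these failed stages are distinct, so at least $b/2$ stages of the window failed. For a given $b$, this has probability at most $2^b2^{-8b}$. Therefore
$$\mathbb E\,4^{l_s}\le1+\sum_{b\ge1}4^b\,2^b\,2^{-8b}\le2.\tag{8}$$

*Step 3: there are few stages.* A stage that pushes a node of depth $j$ lasts at least $2^{j-4}$ rounds. So if stage $s$ starts within the horizon, the current depth is at most $J_T=\log_2T+4$.

Suppose that $F$ of the first $s-1$ stages failed. A stage that does not push either failed itself or popped a bad node, which a failed stage had pushed. Hence at most $F$ stages did not push, and the depth is at least $s-1-2F$.

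If $s-1\ge2J_T$ and stage $s$ starts within the horizon, it follows that $F\ge(s-1)/4$. This has probability at most $2^{s-1}2^{-4(s-1)}$. Since $l_s\le s-1$, for such $s$ we get
$$\mathbb E\big[4^{l_s}\mathbf 1[\text{stage $s$ starts within the horizon}]\big]\le2^{-(s-1)}.\tag{9}$$

Use (8) for $s-1<2J_T$ and (9) for the remaining stages. The expected regret is $O(M\log T)$. ∎

### B.3 Optimal Rates

**Proof of Corollary 11.** For the lower bounds, let $R$ be the larger of $1$ and a learner's worst-case expected regret on $\mathcal F_{d,k}$.

(a) The lower bound is immediate if $R>\log^2T$. Otherwise $\log\Lambda\ge(1-\alpha k-o(1))\log T$, and Theorem 3(a) applies. This argument works for every $\alpha\in(0,1/k)$.

For the upper bound, $\alpha>1/(k+1)$ means that the warm-up of Theorem 8 eventually fits within $T^\alpha$ queries. Now use $d_wm\le2d^3$ and $k^4\binom{d+k+1}k\le(Cd/k)^k$.

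(b) Apply the lower-bound argument of (a) with $\alpha=1/d$ and $k=\lfloor d/(2C_0)\rfloor$. Then $1-\alpha k\ge1/2$ and $(d/C_0k)^k\ge2^k$.

(c) Put $\lambda=\sqrt{\log d\,\log T}$ and $k=\lceil\sqrt{\log T/\log d}\,\rceil$. The hypotheses give $k\to\infty$, $\log k=o(\log d)$ and $\log d=o(\lambda)$. In particular, $k\le d/C_0$ eventually, and
$$k\log\frac d{C_0k},\qquad k\log(d+2),\qquad\frac{\log T}{k+1}$$
all equal $(1+o(1))\lambda$.

Take $T_0=0$. If $\Lambda\ge e$, Theorem 3(a) gives $R\ge(d/C_0k)^k$. If $\Lambda<e$, the definition of $\Lambda$ gives $R\ge d^{-12}(T/e)^{1/(k+1)}$. In both cases $\log R\ge(1-o(1))\lambda$.

For the upper bound, run Q-Taylor and charge at most one unit of regret for each warm-up query. Since $\binom{d+k+1}k\le(d+2)^k$, Theorem 8 gives
$$\mathcal R(d,T,0)\le\mathrm{poly}(d,\log T)\,\big(T^{1/(k+1)}+(d+2)^k\big)=e^{(1+o(1))\lambda}.\qquad∎$$
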